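\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\Min}{m_\mathrm{in}}
\newcommand{\Mout}{m_\mathrm{out}}
\newcommand{\ah}{\alpha_c^{\mathrm{hom}}}
\newcommand{\as}{\alpha_c^{\mathrm{sep}}}
\newcommand{\ac}{\alpha_c^{\mathrm{col}}}
\newcommand{\eh}{\eta_{\mathrm{hom}}}
\newcommand{\kt}{\tilde{\kappa}}

\begin{document}

\title{On the capacity of multi-layer quantum perceptrons:\\ collective versus separable measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous quantum perceptron, which receives its patterns as Gaussian states, shows no advantage in storage capacity, and it has been suggested that one could appear with more layers. We study this question for networks of arbitrary architecture with classical weights. They must store $p=N^\gamma$ random biased patterns of $N$ bits, with fixed encoding width $\sigma$, fixed error bound and fixed non-integer $\gamma$. In the limit $N\to\infty$ we determine the optimal number of patterns per weight bit: exactly for homodyne and for separable measurements, and within a factor two for unrestricted, collective ones. For $\gamma<1$, collective measurements gain at most a factor two over separable measurements of the same states. For $\gamma>1$ they are strictly better, and the gain is unbounded. It grows exponentially with $k=\lceil\gamma\rceil$ at fixed $\sigma$, and as $\sigma^{2\lfloor k/2\rfloor}$ for large $\sigma$ at fixed $k$. We also show that the suppression of the capacity at simultaneously large input and output bias affects all homodyne networks, and is removed by non-Gaussian single-mode measurements.
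\end{abstract}

\section{Introduction}

The storage capacity of a neural network is the number of random associations it can hold per adjustable weight. It does not refer to a learning rule, and for the classical perceptron it is known exactly~\cite{Cover,G88}. It is therefore a natural ground for comparing classical and quantum networks.

The comparison has so far been discouraging. The increases found for some quantum perceptrons have been disputed~\cite{GKL,Pastore} or traced to activation functions that a classical device can also use~\cite{Pseudo}. Moreover, classical weights cannot hold more information because they control a quantum circuit~\cite{WM}. In the continuous model of Ref.~\cite{BMM}, patterns are encoded in Gaussian states and the output is read by homodyne detection. Replica calculations show that this only increases Gardner's stability threshold, and so lowers the capacity~\cite{BGM}. Benatti, Gramegna, Mancini and Nwemadji~\cite{BGMN} found that it even removes the classical divergence of the capacity for strongly biased patterns. They concluded that an advantage due to superposition and entanglement should be sought in multi-layer networks. Interference between different perceptrons is proposed again as a possible route in Ref.~\cite{Pseudo}.

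Here we prove that such an advantage exists, and we find where it begins and how large it is. We keep the patterns, the encoding and the storage condition of Ref.~\cite{BGMN}, count the weights in bits, and optimize over \emph{all} architectures. We compare unrestricted quantum networks with networks that receive the same states but perform separable measurements. The latter include adaptive mode-by-mode measurements followed by any classical network, so a gap between the two classes cannot be due to an activation function.

We take $p=N^\gamma$ patterns, with $\gamma$ not an integer, and let $N\to\infty$ with the other parameters fixed. For $\gamma<1$, where the number of patterns is within the range of a single perceptron, the two capacities differ by at most a factor two. For $\gamma>1$ the collective capacity is strictly larger, by a factor that diverges with $\gamma$ and with the encoding width.

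The physical effect behind the gap is known. Joint measurements learn the parity of bits encoded in non-orthogonal states better than individual ones~\cite{BMS}, and they estimate the coherence of weak light better than local ones~\cite{Tsang}. These results concern a prescribed quantity, whereas a network may store its targets in any function of the input. Our main task is to prove that, among all functions, combinations of $\lceil\gamma\rceil$-bit parities are optimal: exactly for separable measurements, and within a factor two for collective ones.

We use several ideas from other settings. Architecture-independent bounds on classical memorization were obtained from isoperimetry in Ref.~\cite{BS} and from data processing inequalities in Ref.~\cite{FKL}. The link between $\log p/\log N$ and a polynomial degree is familiar from kernel methods~\cite{GMMM}. The decomposition of polynomials into asymptotically Gaussian ones comes from Refs.~\cite{DS,HMP}, and our moment lemma is an operator version of the central limit theorem for multilinear forms~\cite{deJong} (see also~\cite{GB}). Our training algorithm combines sparse regression codes~\cite{VST} with the stepwise simulation of a diffusion~\cite{LEG,Theis}.

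\section{A general model of continuous quantum network}

The components of the patterns $\xv^\mu\in\{\pm1\}^N$ and the targets $\xi^\mu=\pm1$, $\mu=1,\dots,p$, are independent, with
\begin{equation}
\Pr(x_j^\mu=\pm1)=\frac{1\pm\Min}{2},\qquad \Pr(\xi^\mu=\pm1)=f_\pm:=\frac{1\pm\Mout}{2},
\end{equation}
where $|\Min|,|\Mout|<1$. A pattern is presented to the network as one copy of
\begin{equation}
|\Psi_{\xv}\rangle=\bigotimes_{j=1}^N|\psi_{x_j}\rangle,\qquad
\psi_x(q)=(2\pi\sigma^2)^{-1/4}e^{-(q-x)^2/4\sigma^2}.
\end{equation}
The states $|\psi_\pm\rangle$ span a qubit in each mode. We set
\begin{equation}
c=\langle\psi_+|\psi_-\rangle=e^{-1/2\sigma^2},\quad s=\sqrt{1-c^2},\quad \omega=s\sqrt{1-\Min^2},\quad \chi(x)=\frac{x-\Min}{\sqrt{1-\Min^2}} .
\end{equation}
The products $\chi_S=\prod_{j\in S}\chi(x_j)$ form an orthonormal basis of the functions of a random pattern. We write $\hat h_S$ for the coefficients of a function $h$ in this basis.

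Whatever its depth, a circuit with a binary output is described by a \emph{test}, that is, an operator $0\le M\le1$ on the input modes. It answers $+1$ with probability
\begin{equation}
F(\xv)=\langle\Psi_{\xv}|M|\Psi_{\xv}\rangle ,
\end{equation}
which we call its \emph{response}. We consider three increasing classes of tests.
\begin{itemize}
\item \emph{Homodyne}: $M$ is a function of the positions $q_1,\dots,q_N$.
\item \emph{Separable}: $M$ and $1-M$, compressed to the $N$ qubits, are sums of tensor products of positive single-mode operators. This includes all protocols made of single-mode operations and classical communication.
\item \emph{Collective}: $M$ is arbitrary.
\end{itemize}

\begin{rem}
The Wigner function of $|\Psi_{\xv}\rangle$ is a probability density in which the momenta are independent of the positions and of $\xv$. One sample from it suffices to simulate Gaussian gates and ancillas, homodyne detection and classical feed-forward~\cite{ME}. Every network made of these elements thus has the response of a homodyne test. This covers the perceptron of Refs.~\cite{BMM,BGMN} and multi-layer networks assembled from it.
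\end{rem}

\section{Derivation of the Storage Capacity}

\subsection{Gardner's problem for arbitrary architectures}

A \emph{network with $W$ weight bits} is a family of tests $M_w$, $w\in\{0,1\}^W$, chosen before the patterns are drawn. We count bits because, with no restriction on the architecture, one real weight could hold all the data. The weights may depend in any way on the patterns and targets. Given $0<\epsilon<1/2$, a test \emph{stores} the pair $(\xv,\xi)$ if it answers $\xi$ with probability at least $1-\epsilon$:
\begin{equation}
F(\xv)\ge1-\epsilon\ \text{ if }\xi=+1,\qquad F(\xv)\le\epsilon\ \text{ if }\xi=-1 .
\end{equation}
The network stores the data if some $M_w$ stores all $p$ pairs.

Let $p=\lfloor N^\gamma\rfloor$. The capacities $\ah\le\as\le\ac$ are the suprema of the values $\alpha$ for which networks of the corresponding class, with $W\le p/\alpha$, store the data with probability tending to one as $N\to\infty$.

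Let $\Phi$ be the standard normal distribution function, and put
\begin{equation}\label{cost}
\C(\kappa)=\min_{b\in\R}\big[-f_+\log_2\Phi(-\kappa-b)-f_-\log_2\Phi(-\kappa+b)\big].
\end{equation}
This is the cost, in bits per pattern, of placing independent Gaussian fields on the correct side of a threshold with margin $\kappa$. It is continuous and strictly increasing, and $\C(0)$ is the entropy of a target.

\subsection{Effective thresholds and capacity formulas}

Each class of tests enters through one number: the largest squared correlation with $\chi(x_1)\cdots\chi(x_k)$ that it can obtain from $k$ modes. For homodyne detection this is $\eh^k$, where
\begin{equation}\label{etahom}
\eh=\E\big[\E[\chi(x)|q]^2\big]=\frac{1-\Min^2}{2}\int_\R\frac{(\psi_+^2-\psi_-^2)^2}{(1+\Min)\psi_+^2+(1-\Min)\psi_-^2}\,dq .
\end{equation}
For collective measurements, let $\rho=\E|\psi_x\rangle\langle\psi_x|$ and $\dot\rho=\E[\chi(x)|\psi_x\rangle\langle\psi_x|]$. The optimal estimator~\cite{Personick} is the operator $L_k$ on $k$ qubits given by
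\begin{equation}\label{SLD}
\tfrac12\{L_k,\rho^{\otimes k}\}=\dot\rho^{\otimes k},\qquad \eta_k:=\tr(\rho^{\otimes k}L_k^2).
\end{equation}
In Appendix~\ref{appObs} we find
\begin{equation}\label{etak}
\eta_k=\sum_{n_0+n_++n_-=k}\frac{k!}{n_0!\,n_+!\,n_-!}\,\frac{\nu_0^{n_0}\,\nu^{n_++n_-}}{\cosh[\beta(n_+-n_-)]},
\end{equation}
where $\nu_0=s^2\Min^2/(1-\omega^2)$, $\nu=\omega c^2/[2(1-\omega^2)]$ and $\cosh\beta=1/\omega$. In particular
\begin{equation}\label{eta12}
\eta_1=s^2,\qquad \eta_2=s^4+\frac{\omega^2c^4}{2-\omega^2},\qquad \eta_k\le\bar\eta^{\,k},\quad\text{with}\quad\bar\eta:=\nu_0+2\nu=1-\frac{c^2}{1+\omega}.
\end{equation}
To a squared correlation $\eta$ we associate the effective threshold
\begin{equation}
\kt(\eta)=z\sqrt{\eta^{-1}-1},\qquad z:=\Phi^{-1}(1-\epsilon).
\end{equation}

\begin{thm}\label{main}
Fix $\sigma>0$, $|\Min|,|\Mout|<1$, $0<\epsilon<1/2$ and a non-integer $\gamma>0$, and let $k=\lceil\gamma\rceil$. Then
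\begin{equation}\label{exact}
\ah=\frac1{\C(\kt(\eh^k))},\qquad \as=\frac1{\C(\kt(s^{2k}))},
\end{equation}
and
\begin{equation}\label{twosided}
\frac1{\C(\kt(\eta_k))}\le\ac\le\frac1{\C(\kt(\eta_k)/\sqrt2)}\le\frac2{\C(\kt(\eta_k))}.
\end{equation}
If $\alpha$ exceeds the value in~\eqref{exact}, or the first upper bound in~\eqref{twosided}, the probability of storage tends to zero for all networks of that class with $W\le p/\alpha$.
\end{thm}

The proof is given in Appendix~\ref{appA}. For the upper bounds, we approximate an arbitrary response by a function of a few inputs and a few asymptotically Gaussian polynomials. Those of degree below $k$ have too few coefficients to be correlated with $p\gg N^{k-1}$ random targets. The targets must then be held by polynomials of degree at least $k$. We bound how fast a response can vary along these, and conclude by Gaussian isoperimetry.

The lower bounds are reached by networks that compare an observable
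\begin{equation}\label{OJ}
O(J)=\sum_{|S|=k}J_S\,O_S
\end{equation}
with a threshold. Here $O_S$ is a fixed $k$-mode observable, a hidden unit, acting on the modes in $S$. The couplings $J_S$ are computed from the weights by means of a fixed table of polynomial size. A vanishing fraction of the patterns is kept in a list, which is addressed by homodyning $O(\ln N)$ modes. A randomized algorithm finds the weights in polynomial time, in an idealized model of exact real computation.

\section{Results}

Theorem~\ref{main} reduces the comparison between collective and separable networks to that between $\eta_k$ and $\eta_1^k$. In what follows, all limits in the parameters are taken after $N\to\infty$, and $\asymp$ denotes equality up to constants depending on the parameters held fixed. The asymptotic expressions are derived in Appendices~\ref{appB} and~\ref{appC}.

\begin{cor}\label{adv}
Under the assumptions of Theorem~\ref{main}, $\ac\le2\as$ if $\gamma<1$, and $\ac>\as$ if $\gamma>1$. Moreover,
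\begin{equation}
\frac{\ac}{\as}\asymp\frac1{\sqrt k}\Big(\frac{\bar\eta}{s^2}\Big)^k\quad(k\to\infty),\qquad\qquad
\frac{\ac}{\as}\asymp\sigma^{2\lfloor k/2\rfloor}\quad(\sigma\to\infty),
\end{equation}
where $\bar\eta/s^2>1$ for every $\sigma$ and $\Min$.
\end{cor}

For unbiased patterns $\bar\eta=s$. A separable network then needs of order $s^{-2k}$ bits per pattern for large $k$, and a collective one of order $\sqrt k\,s^{-k}$. As an example, take $\Min=\Mout=0$, $\sigma=3$, $\epsilon=0.01$ and $1<\gamma<2$. The best separable network needs about $355$ bits per pattern, while $72$ suffice for a collective one.

\begin{rem}\label{optical}
For $1<\gamma<2$ the advantage is obtained with linear optics and photon counting. The state $|\psi_x\rangle$ is a coherent state of the annihilation operator $a=(q-\Min)/2\sigma+\sigma\partial_q$, with eigenvalue $(x-\Min)/2\sigma$. Hence the hidden unit
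\begin{equation}\label{Oopt}
O=\frac{2\sigma^2}{1-\Min^2}\,\big(a_1^\dagger a_2+a_2^\dagger a_1\big)
\end{equation}
has expectation $\chi(x_1)\chi(x_2)$ and average variance $\tau^2=2\sigma^2/(1-\Min^2)$. The sum~\eqref{OJ} is measured by an interferometer that diagonalizes the matrix $J$, followed by a weighted sum of photon counts. By Appendix~\ref{appLow}, this two-layer network, with its short list, reaches every $\alpha<1/\C(z\tau)$. For large $\sigma$ this exceeds $\as$ by a factor asymptotic to $(1-\Min^2)\sigma^2/2$.
\end{rem}

We now turn to the bias. Ref.~\cite{BGMN} found that the capacity of the continuous perceptron depends on $\Min$, and that it stays finite when both biases tend to one. By Eq.~\eqref{exact}, $\as$ does not depend on $\Min$. The second effect is present or absent according to the measurement.

\begin{cor}\label{bias}
Fix $\sigma$, $\epsilon$ and $\gamma$ as in Theorem~\ref{main}. Let $\Min=\Mout=m\to1$ and put $f=(1-m)/2$. Then
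\begin{equation}
\ah\sim\frac{\ln2}{2z^2}\,\big(e^{4/\sigma^2}-1\big)^k f^{\,k-1},\qquad\qquad \as\sim\ac\sim\frac1{f\log_2(1/f)} .
\end{equation}
\end{cor}

Thus no number of Gaussian layers restores the divergence, and for $\gamma>1$ the homodyne capacity even tends to zero. Measuring $L_1$ on each mode does restore it. To leading order, each weight bit then holds one bit of information about the targets.

\section{Discussion and conclusion}

We have bounded the storage capacity of all networks with classical weights that read Gaussian-encoded patterns. The outcome supports the expectation of Ref.~\cite{BGMN}. Below the range $p\sim N$ of a single perceptron, collective measurements are worth at most a factor two. Beyond it, they are worth a factor that can be arbitrarily large. In the collective network the hidden units are not measured one by one. Only their weighted sum is measured, and it has less noise than a separable measurement can achieve.

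The advantage is relative to networks that receive the same quantum states. All our capacities are at most $1/\C(0)$, in agreement with Ref.~\cite{WM}. What collective measurements reduce is the number of additional bits needed to overcome the overlap of the input states.

Three questions remain open. We have determined $\ac$ only within a factor two. We have not described the crossover at integer $\gamma$. Finally, the upper bounds use a compactness argument, and give no estimate of how large $N$ must be.

\appendix

\section{Derivation of the main result}\label{appA}

Besides standard tail bounds, we use two published results. The first is hypercontractivity~\cite[Ch.~10]{OD}: a polynomial $P$ of degree $d$ in a random pattern satisfies $\|P\|_n\le C(n,d,\Min)\|P\|_2$ for every finite $n$. The second is Gaussian isoperimetry~\cite{Borell}: if a Borel set in $\R^n$ has standard Gaussian measure $\Phi(t)$, its $r$-neighbourhood has measure at least $\Phi(t+r)$.

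\subsection{The multi-mode observables}\label{appObs}

The two vectors $\sqrt{(1\pm\Min)/2}\,\rho^{-1/2}|\psi_\pm\rangle$ resolve the identity of the qubit, so they are orthonormal. We identify a function $h(\xv)$ with the operator diagonal in the corresponding product basis. Write $\varrho$ for the tensor power of $\rho$ and $\langle\,\cdot\,\rangle=\tr(\varrho\,\cdot\,)$. Then
\begin{equation}\label{ident}
\langle h\rangle=\E h,\qquad \E\big[h(\xv)|\Psi_{\xv}\rangle\langle\Psi_{\xv}|\big]=\varrho^{1/2}h\varrho^{1/2}.
\end{equation}
In this basis $\rho$ has diagonal entries $(1\pm\Min)/2$ and off-diagonal entries $c\sqrt{1-\Min^2}/2$. Thus $\det\rho=\omega^2/4$, and $[\rho,\chi]$ has off-diagonal entries $\pm c$. In a real eigenbasis of $\rho$, with eigenvalues $\rho_0>\rho_1$, it follows that
\[
\chi_{01}^2=\frac{c^2}{1-\omega^2},\qquad \sqrt{\rho_0\rho_1}\,\chi_{01}^2=\nu,\qquad \rho_0\chi_{00}^2+\rho_1\chi_{11}^2=1-\chi_{01}^2=\nu_0,\qquad \frac{\rho_0}{\rho_1}=e^{2\beta}.
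\]
On $d$ modes let $X=\chi^{\otimes d}$, and let $\varrho_n$ be the eigenvalues of $\varrho$. Solving Eq.~\eqref{SLD} gives
\[
\eta_d=\sum_{n,n'}\frac{2\varrho_n\varrho_{n'}}{\varrho_n+\varrho_{n'}}X_{nn'}^2
=\sum_{n,n'}\frac{\sqrt{\varrho_n\varrho_{n'}}\,X_{nn'}^2}{\cosh\frac12\ln(\varrho_n/\varrho_{n'})},
\]
which is Eq.~\eqref{etak}. Define also the Hermitian operator $K_d$ by $\{K_d,\varrho\}=i[\varrho,X]$. Its entries are $iX_{nn'}(\varrho_n-\varrho_{n'})/(\varrho_n+\varrho_{n'})$. Since $\langle X^2\rangle=1$,
\begin{equation}\label{CCR}
\langle K_d^2\rangle=1-\eta_d,\qquad \langle K_dX\rangle=-\langle XK_d\rangle=i(1-\eta_d).
\end{equation}

Call an operator \emph{centred} if it is a linear combination of tensor products of single-mode operators of zero mean. On qubits, this means that its partial expectation over any one mode vanishes. The operators $L_d$ and $K_d$ are permutation symmetric. They are also centred, as one sees by taking a partial trace of their defining equations. In particular, the expectation of $L_d$ in a pattern state is $\eta_d\,\chi(x_1)\cdots\chi(x_d)$.

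For Hermitian $O$ we have $\tr(O\dot\rho^{\otimes d})=\mathrm{Re}\langle OL_d\rangle$, whence
\begin{equation}\label{var}
\big[\tr(O\dot\rho^{\otimes d})\big]^2\le\eta_d\,\langle O^2\rangle .
\end{equation}
Taking $O=L_{d'}\otimes L_{d-d'}$ gives $\eta_d\ge\eta_{d'}\eta_{d-d'}$. Next take $O=\E[\chi(x)\langle\psi_x|L_{d+1}|\psi_x\rangle]$, where the matrix element is over the last mode. Then $\tr(O\dot\rho^{\otimes d})=\eta_{d+1}$, and $\langle O^2\rangle\le\eta_{d+1}$ by Cauchy--Schwarz. Therefore $\eta_{d+1}\le\eta_d$.

Finally, let $h$ be the part of degree greater than $d$ of a response $F$. Then
\[
\|h\|_2^2=\E[hF]=\mathrm{Re}\Big\langle M\sum_S\hat h_S\,(L_{|S|})_S\Big\rangle\le\Big(\sum_S\eta_{|S|}\hat h_S^2\Big)^{1/2}.
\]
So every response is close to a polynomial of bounded degree:
\begin{equation}\label{tail}
\|h\|_2^2\le\bar\eta^{\,d+1}.
\end{equation}

\subsection{Gaussian limit of homogeneous sums}

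A \emph{tensor of order $d\ge1$} is a real symmetric array $J_{j_1\dots j_d}$ that vanishes when two indices coincide. We also write its entries as $J_S$, $|S|=d$, and set $\|J\|^2=\sum_SJ_S^2$ and $P_J=\sum_SJ_S\chi_S$. For $d=1$ let $\lambda(J)=\max_j|J_j|$. For $d\ge2$ let $\lambda(J)$ be the largest operator norm of the matrices obtained by splitting the $d$ indices into two non-empty groups. A sequence of tensors is \emph{regular} if $\|J\|$ is bounded and $\lambda(J)\to0$.

Consider any product state of $N$ sites. A \emph{homogeneous sum} is an operator $\sum J_{j_1\dots j_d}\,o^1_{j_1}\cdots o^d_{j_d}$, where $o^i_j$ acts on site $j$ and has zero mean, or a fixed linear combination of such operators. We assume that the mixed moments of each order at a site are uniformly bounded.

\begin{lem}\label{wick}
Let $Q_1,\dots,Q_n$ be homogeneous sums whose tensors have bounded orders and norms, and satisfy $\lambda(J)\le\lambda\le1$. Then
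\[
\langle Q_1\cdots Q_n\rangle=\sum_{\mathrm{pairings}}\ \prod_{\{i<i'\}}\langle Q_iQ_{i'}\rangle+O(\lambda).
\]
\end{lem}

\begin{proof}
Expand the product. The expectation of each term factorizes over the sites. Express each single-site moment as a sum over set partitions of products of cumulants, keeping the order of the operators within each block. This gives a sum over partitions of all the index slots. A partition contributes a \emph{diagram}: the slots in a block carry a common index, which is summed freely with a bounded weight. The diagram vanishes if a block is a singleton or contains two slots of one tensor. It factorizes over its connected components, and the components with two tensors add up to the covariances. It remains to show that \emph{a connected diagram with at least three tensors is $O(\lambda)$}.

If each index occurs in at least two arrays, the sum of the absolute value of their product is at most the product of their Euclidean norms. This follows by applying H\"older's inequality to one index at a time.

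Suppose that some index $j$ occurs in three or more tensors. Fix $j$ and apply this bound to the other indices. One of the slices $J(j,\cdot)$ is bounded in norm by $\lambda$, and the sum over $j$ of the product of the remaining slice norms is $O(1)$.

Otherwise each index occurs in exactly two tensors. Choose two adjacent tensors. By connectedness, at least one of them has an index not shared with the other. Their contraction therefore has norm $O(\lambda)$, and the bound applies to the resulting diagram.
\end{proof}

\begin{lem}\label{cond}
Let $G=(P_{J^1},\dots,P_{J^r})$ have regular tensors, and let $Y$ be a random variable given which $x_1,\dots,x_N$ are independent. Let $Z$ and $\Sigma$ be the mean and covariance matrix of $G$ given $Y$. Then, for each $t\in\R^r$,
\[
\E[e^{it\cdot G}|Y]-e^{it\cdot Z-t\cdot\Sigma t/2}\to0\quad\text{in probability}.
\]
\end{lem}

\begin{proof}
Write $\chi(x_j)=u_j+e_j$ with $u_j=\E[\chi(x_j)|Y]$. For a tensor $J$ of order $d$, let $J^{(l)}[u]$ be the tensor of order $l$ obtained by contracting $d-l$ indices with $u$. Given $Y$, the variable $P_J-\E[P_J|Y]$ is a combination of homogeneous sums in the $e_j$, with tensors $J^{(l)}[u]$, $1\le l\le d$.

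By conditional independence, $J^{(l)}[u]=\E[J^{(l)}[\chi]\,|\,Y]$. Both $\|\cdot\|$ and $\lambda$ are norms, so Jensen's inequality gives
\[
\E\|J^{(l)}[u]\|^2\le\E\|J^{(l)}[\chi]\|^2=O(1),\qquad \E\,\lambda(J^{(l)}[u])^4\le\E\,\lambda(J^{(l)}[\chi])^4 .
\]
Bound the last fourth power by $\sum_j(J^{(1)}[\chi]_j)^4$ if $l=1$. If $l\ge2$, bound it by the sum of $\tr[(BB^T)^2]$ over the matrices $B$ in the definition of $\lambda$. In both cases the expectation is a sum of connected diagrams with four copies of $J$, hence $O(\lambda(J))$. Outside an event of arbitrarily small probability, Lemma~\ref{wick} therefore applies to the conditional law, and the method of moments concludes.
\end{proof}

\subsection{Reduction of an arbitrary response}

Take any sequence of tests with $N\to\infty$, and let $F$ denote their responses. Limits for this sequence are taken along a free ultrafilter, so that bounded sequences of numbers and tight sequences of laws converge. The next lemma is a version of the decompositions in Refs.~\cite{DS,HMP}.

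\begin{lem}\label{decomp}
For every $\delta>0$ there are sets $I$ of inputs, of fixed size, and a vector $G$ of finitely many asymptotically orthonormal polynomials $P_J$, with regular tensors not involving $I$, such that $\lim\|F-\Pi(\xv_I,G)\|_2\le\delta^2$ for some fixed polynomial $\Pi$.
\end{lem}

\begin{proof}
Let $\mathcal H_d$ be the Hilbert space of $L^2$-bounded sequences of polynomials of degree at most $d$, with the limiting inner product, modulo null sequences. Multiplication $\mathcal H_l\times\mathcal H_{d-l}\to\mathcal H_d$ is continuous by hypercontractivity. We show by induction on $d$ that the elements of $\mathcal H_d$ which are fixed polynomials in single inputs and regular $P_J$ are dense. This is trivial for $d=0$.

Let $\mathcal B\subset\mathcal H_d$ be the closed span of $\mathcal H_{d-1}$, of the sequences of single inputs, and of the products $\mathcal H_l\mathcal H_{d-l}$ with $1\le l<d$. Its elements can be approximated by the induction hypothesis. An element orthogonal to $\mathcal B$ has the form $P_J$ with $J$ of order $d$. If $d=1$, it is regular because $J_j=\E[P_J\chi(x_j)]$. If $d\ge2$, then $\E[P_JP_{J'}P_{J''}]$ is a fixed multiple of the full contraction of $J$ with $J'\otimes J''$, whenever the orders of $J'$ and $J''$ add up to $d$. Choosing for $J'$ and $J''$ the top singular vectors shows that $\lambda(J)\to0$. This completes the induction.

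By Eq.~\eqref{tail}, the approximation extends to $F$. Deleting the entries of a regular tensor that meet $I$ changes it by $o(1)$ in norm. Finally, orthonormalize within each degree.
\end{proof}

Let $d_i$ be the degree of $G_i$. Collect in $U$ the components with $d_i\ge k$, and in $V$ the remaining ones together with $\xv_I$. We use the same letters for the limit in law of $(V,U,F)$. By Lemma~\ref{wick}, all moments converge, and in the limit $G$ is a standard Gaussian vector independent of $\xv_I$. The function $g(V,U)=\E[F|V,U]$, defined in the limit, satisfies
\begin{equation}\label{approx}
\Pr(|F-g|>\delta)\le\delta^2 .
\end{equation}

\subsection{The minimal margin}

Let $\tau_*^2$ be $\eh^{-k}-1$, $s^{-2k}-1$ or $(\eta_k^{-1}-1)/2$, for homodyne, separable or collective tests respectively.

\begin{lem}\label{margin}
Let $0<\epsilon'<1/2$ and $z'=\Phi^{-1}(1-\epsilon')$. For almost every $v$, the sets
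\[
A_+(v)=\{u:g(v,u)\ge1-\epsilon'\},\qquad A_-(v)=\{u:g(v,u)\le\epsilon'\}
\]
are, up to null sets, at distance at least $2z'\tau_*$.
\end{lem}

\begin{proof}[Proof for homodyne and separable tests]
Put $\eta=\eh$ or $\eta=s^2$ respectively. Let $Y$ be the full measurement outcome, including the answer. For a separable test, $Y$ labels the product terms $\bigotimes_jE_{Y,j}$ of $M$ and $1-M$. In both cases the $x_j$ are independent given $Y$. We claim that
\begin{equation}\label{contr}
\E\big|\E[h|Y]\big|^2\le\sum_S\eta^{|S|}|\hat h_S|^2 .
\end{equation}
For homodyne detection this is an equality, by independence of the modes. In the separable case, let $E\ge0$ be a non-zero qubit operator and put $u=\tr(E\dot\rho)/\tr(E\rho)$. Cauchy--Schwarz gives $[\tr(E\dot\rho)]^2\le\tr(E\rho)\tr(EL_1\rho L_1)$, as in Ref.~\cite{BC}. Equivalently,
\[
\tr(E\rho)\begin{pmatrix}1&u\\u&u^2\end{pmatrix}\le
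\begin{pmatrix}\tr(E\rho)&\tr(E\dot\rho)\\ \tr(E\dot\rho)&\tr(EL_1\rho L_1)\end{pmatrix}.
\]
Take the tensor product of these inequalities between positive matrices over the modes, and sum over the outcomes. The right-hand side is linear in $E$, so it sums to $\mathrm{diag}(1,s^2)^{\otimes N}$. This proves~\eqref{contr}.

Now append $\xv_I$ to $Y$. Given $\xv_I$, the measurement on the other modes is of the same type, so~\eqref{contr} still holds for functions of $G$. Apply it to $h=e^{it\cdot G}$. Its right-hand side is $\E[h(\xv)\bar h(\xv')]$, where each $x'_j$ equals $x_j$ with probability $\eta$ and is otherwise resampled. Pass to the joint limit of $\xv_I$, $Z$, $\Sigma$, $G$ and the answer. Lemma~\ref{cond} on the left and Lemma~\ref{wick} on the right give
\[
\E\,e^{-t\cdot\Sigma t}\le\exp\Big[-\sum_i(1-\eta^{d_i})t_i^2\Big].
\]
Sending $t$ to infinity along each rational direction, we obtain $\Sigma\ge\mathrm{diag}(1-\eta^{d_i})$ almost surely.

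By Lemma~\ref{cond}, given $\xv_I$, $Z$, $\Sigma$ and the answer, $G$ is Gaussian with covariance $\Sigma$. We can therefore write $U=U'+\sqrt{1-\eta^k}\,\zeta$, where $\zeta$ is standard Gaussian and independent of $V$, $U'$ and the answer jointly. Characteristic functions show that $U'$ is independent of $V$ and Gaussian with covariance $\eta^k$ times the identity. Hence $g(v,u)$ is the average of a function of $(v,U')$, with values in $[0,1]$, over the Gaussian law with mean $\eta^ku$ and variance $\eta^k(1-\eta^k)$ in each direction. The total variation distance between two such laws gives
\[
g(v,u)-g(v,u')\le2\Phi\big(|u-u'|/2\tau_*\big)-1 .
\]
For $u\in A_+(v)$ and $u'\in A_-(v)$ the left-hand side is at least $1-2\epsilon'$, and the claim follows.
\end{proof}

\begin{proof}[Proof for collective tests]
Let $h_\pm$ be real functions of the pattern and $K$ a Hermitian operator. Insert $M+(1-M)$ in $\tr(\varrho^{1/2}h_+e^{iK}h_-\varrho^{1/2})$ and apply Cauchy--Schwarz to each term. By Eq.~\eqref{ident},
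\begin{equation}\label{fid}
|\langle h_+e^{iK}h_-\rangle|\le\sqrt{\E[h_+^2F]\,\E[h_-^2F]}+\sqrt{\E[h_+^2(1-F)]\,\E[h_-^2(1-F)]}.
\end{equation}
Fix a vector $\Delta$ with one component for each $U_i=P_{J^i}$. In the notation~\eqref{OJ}, choose
\[
K=\sum_i\frac{\Delta_i}{1-\eta_{d_i}}\,K_{d_i}(J^i).
\]
By Eq.~\eqref{CCR}, in the limit $\langle KU_i\rangle=-\langle U_iK\rangle=i\Delta_i$ and $\langle K^2\rangle=\sum_i\Delta_i^2/(1-\eta_{d_i})$. Moreover $K$ does not act on $I$, and it is uncorrelated with the other components of $G$. The pairings of Lemma~\ref{wick} for $e^{it\cdot G}e^{iK}e^{it'\cdot G}$ thus have the generating function
\[
\exp\big[-\tfrac12|t+t'|^2-\tfrac12\langle K^2\rangle+i(t-t')\cdot\Delta\big],
\]
where $\Delta$ is extended by zeros. For polynomials $h_\pm(V,U)$ this gives
\begin{equation}\label{shift}
\langle h_+e^{iK}h_-\rangle\to e^{-\langle K^2\rangle/2}\,\E\big[h_+(V,U+\Delta)\,h_-(V,U-\Delta)\big].
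\end{equation}
The termwise limit is legitimate. Indeed, the $n$-th Taylor remainder of $e^{iK}$ contributes at most $\|h_+\|_2\langle h_-K^{2n}h_-\rangle^{1/2}/n!$, whose limit is $O(C^n/\sqrt{n!})$.

In the limit of~\eqref{fid} we may replace $F$ by $g$. The standard Gaussian density obeys $\phi(u)=e^{|\Delta|^2/2}\sqrt{\phi(u+\Delta)\phi(u-\Delta)}$, so the right-hand side of~\eqref{shift} is continuous for $h_\pm\in L^2$. By density of the polynomials, the limiting inequality holds for all such $h_\pm$.

Suppose that there is a bounded set $B$ of positive measure on which $u+\Delta\in A_+(v)$ and $u-\Delta\in A_-(v)$. Take $h_\pm(v,u\pm\Delta)=1_B(v,u)/\sqrt{\phi(u\pm\Delta)}$. We obtain
\[
\exp\Big[-\frac12\sum_i\frac{\eta_{d_i}\Delta_i^2}{1-\eta_{d_i}}\Big]\le2\sqrt{\epsilon'(1-\epsilon')}\le e^{-z'^2/4}.
\]
The last step says that the square $[-z',z']^2$ has larger Gaussian measure than its inscribed disc. Since $\eta_{d_i}\le\eta_k$, it follows that $|\Delta|\ge z'\tau_*$. By Fubini's theorem, for almost every $v$, almost every pair in $A_+(v)\times A_-(v)$ is at distance at least $2z'\tau_*$. The same then holds for the supports of the Gaussian measure restricted to the two sets.
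\end{proof}

\subsection{Upper bounds}

Let $\Theta_r$ be the set of functions of $\xv$ that are bounded by $r$ and are determined by the signs of $r$ functions, each a single input or a polynomial of degree less than $k$. Put $y=(\xi-\Mout)/2\in\{f_-,-f_+\}$, which has zero mean.

\begin{lem}\label{tilt}
For every $\iota>0$ there is $r$ such that, for $N\ge r$, every test of the given class admits $\theta\in\Theta_r$ with
\[
\E\big[1\{(\xv,\xi)\text{ is stored}\}\,e^{\theta(\xv)y}\big]\le2^{-\C(z\tau_*)+\iota}.
\]
\end{lem}

\begin{proof}
Otherwise there is a counterexample for each $r$. Apply Lemmas~\ref{decomp} and~\ref{margin} to this sequence, with $\epsilon'=\epsilon+\delta$. Let $\pi_\pm(v)$ be the Gaussian measures of $A_\pm(v)$. If both are positive, write $\pi_-=\Phi(b-z'\tau_*)$. Isoperimetry gives $\pi_+\le\Phi(-b-z'\tau_*)$. In all cases, therefore,
\[
\pi_+(v)^{f_+}\,\pi_-(v)^{f_-}\le2^{-\C(z'\tau_*)} .
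\]
By the weighted arithmetic--geometric mean inequality and Dini's theorem,
\[
\min_{|\theta|\le\theta_0}\big[f_+\pi_+e^{f_-\theta}+f_-\pi_-e^{-f_+\theta}\big]\longrightarrow\pi_+^{f_+}\pi_-^{f_-}\qquad(\theta_0\to\infty),
\]
uniformly for $\pi_\pm\in[0,1]$. Given $\iota'>0$, choose $\theta_0$, independently of $\delta$, so that the error is at most $\iota'$. Approximate a minimizer $\theta(v)$ in probability by a function that is constant on the cells of a finite rectangular grid with null boundaries. This can be done at a further cost $\iota'$. By Eq.~\eqref{approx} and the portmanteau theorem, the limit of the expectation in the statement, with $\theta=\theta(V)$, is at most
\[
2^{-\C(z'\tau_*)}+2\iota'+e^{\theta_0}\delta^2 .
\]
For small $\iota'$, and then small $\delta$, this is less than $2^{-\C(z\tau_*)+\iota}$. Since $\theta(V)\in\Theta_r$ for all large $r$, we have a contradiction.
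\end{proof}

Polynomials of degree less than $k$ and single inputs induce $\exp[O(N^{k-1}\ln N)]=e^{o(p)}$ sign vectors on any $p$ patterns~\cite{Cover}. So $r$ such signs cut out $e^{o(p)}$ possible subsets of the patterns. Apply Hoeffding's inequality to the targets in each subset. With probability tending to one,
\[
\Big|\sum_\mu\theta(\xv^\mu)y^\mu\Big|\le\iota p\qquad\text{for all }\theta\in\Theta_r .
\]
For each of the $2^W$ tests take the function $\theta$ of Lemma~\ref{tilt}. The $p$ pairs are independent, so the network stores the data with probability at most
\[
o(1)+2^W\,e^{\iota p}\,2^{-p[\C(z\tau_*)-\iota]} .
\]
If $\alpha>1/\C(z\tau_*)$ and $W\le p/\alpha$, this tends to zero for small $\iota$.

For the last inequality in~\eqref{twosided}, note that $\Phi(\sqrt2\,t)\ge\Phi(t)^2$, as one sees by adding two independent normal variables. Hence $\C(\sqrt2\,\kappa)\le2\,\C(\kappa)$.

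\subsection{Lower bounds}\label{appLow}

For the three classes we use the hidden units
\[
O=\prod_{j=1}^k\frac{\E[\chi(x_j)|q_j]}{\eh},\qquad O=\Big(\frac{L_1}{s^2}\Big)^{\otimes k},\qquad O=\frac{L_k}{\eta_k}.
\]
Each is symmetric and centred, and has expectation $\chi(x_1)\cdots\chi(x_k)$ in a pattern state. Its average variance is $\tau^2=\eta^{-1}-1$, with $\eta=\eh^k$, $s^{2k}$ and $\eta_k$ respectively. Comparing $O(J)$ with a threshold is a test of the required class. We show that every $\alpha<1/\C(z\tau)$ is attained. The proof applies equally to the unit~\eqref{Oopt}, whose factors have finite moments of all orders.

Fix a small $\delta>0$, put $\kappa=z\tau+2\delta$, and let $b$ be the minimizer in Eq.~\eqref{cost}. Reserve $N_0=\lceil A_0\ln N\rceil$ modes, with $A_0$ a large constant. The tensors act on the other modes and have $D=\binom{N-N_0}{k}$ entries.

\paragraph{The table.}
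Let $\Lambda=\lceil\delta p\rceil$ and $t_l=1-N^{-l/\Lambda}$ for $0\le l\le\Lambda$. Draw tensors $J^{l,i}$, $i\ge1$, with independent Gaussian entries of mean zero and variance $1/D$. The weights specify indices $i_1,\dots,i_\Lambda$, and the couplings are
\begin{equation}\label{code}
J=\sum_{l=1}^\Lambda\sqrt{t_l-t_{l-1}}\;J^{l,i_l}.
\end{equation}
The indices are \emph{admissible} if $\prod_li_l\le2^{p[\C(\kappa)+2\delta]}$ and all $i_l\le N^A$, for a constant $A$ chosen below. By Kraft's inequality there is a prefix code in which $i$ takes at most $(1+\delta)\log_2i+\log_2(1+1/\delta)+1$ bits. Admissible indices therefore take $p[\C(\kappa)+O(\delta\ln(1/\delta))]$ bits.

\paragraph{The measurement noise.}
Put $\vartheta=(k-\gamma)/3$. For fixed indices, $J$ has independent Gaussian entries of variance $(1-1/N)/D$. Gaussian tail bounds, with nets of size $\exp[O(N^{k-1}+\ln N)]$ for $\lambda$, give
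\[
\lambda(J)\le N^{-\vartheta},\qquad \big|\|J\|-1\big|\le N^{-\vartheta},
\]
except with probability $\exp[-\Omega(N^{k-2\vartheta})]$. As $k-2\vartheta>\gamma$, these bounds hold for all $2^{O(p)}$ admissible tensors with probability tending to one.

For such a tensor, let $R=O(J)-P_J(\xv)$ and $m_n(\xv)=\langle\Psi_{\xv}|R^n|\Psi_{\xv}\rangle$. Apply Lemma~\ref{wick} to sites made of the variable $x_j$ and two copies of $|\psi_{x_j}\rangle$. The two copies of $R$ are uncorrelated and have variance $\tau^2\|J\|^2$. Computing $\E m_n$ and $\E m_n^2$ shows that $m_n$ is within $O(N^{-\vartheta/2})$, in $L^2$, of the $n$-th moment of a centred Gaussian of variance $\tau^2$. Since $m_n$ has degree at most $kn$, hypercontractivity shows that any fixed deviation has probability $O(N^{-A'})$ for every $A'$.

Call $\xv$ \emph{atypical} for $J$ if, in the state $|\Psi_{\xv}\rangle$, one of the events $\pm R\ge z\tau+\delta$ has probability greater than $\epsilon_1=\Phi(-z-\delta/2\tau)<\epsilon$. By the method of moments, this requires a fixed deviation of one of finitely many $m_n$. The probability that some admissible tensor has at least $n'$ atypical patterns is thus at most $2^{O(p)}(pN^{-A'})^{n'}$ for large $N$. Since $A'$ is arbitrary, with probability tending to one every admissible tensor has $o(p/\ln N)$ atypical patterns.

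\paragraph{The choice of the indices.}
Let $\Gamma_{\mu\mu'}=D^{-1}\sum_S\chi_S(\xv^\mu)\chi_S(\xv^{\mu'})$. Given the data, we can write $(P_{J^{l,i}}(\xv^\mu))_\mu=\Gamma^{1/2}\zeta^{l,i}$, with independent standard Gaussian vectors $\zeta^{l,i}\in\R^p$. If $\Gamma$ is singular, their components in its kernel are drawn afresh.

Let $B_t$ be a standard Brownian motion in $\R^p$, and $\mathcal E$ the event that $\xi^\mu(B_1^\mu-b)\ge\kappa$ for all $\mu$. For typical targets, $\Pr(\mathcal E)=2^{-p[\C(\kappa)+o(1)]}$. Write $h_l=\prod_\mu h_l^\mu$ for the probability of $\mathcal E$ given $B_{t_l}$. The numbers $h_0^\mu$ are bounded below by a constant $h_*>0$. Conditionally on $\mathcal E$ and on the past, the $l$-th normalized increment of $B$ has density $\mathcal L_l=h_l/h_{l-1}$ with respect to the standard Gaussian law.

We select these increments one after another from the $\zeta^{l,i}$, by the rule of Ref.~\cite{LEG}. Let $\upsilon_1<\upsilon_2<\dots$ be the points of a fresh Poisson process of rate one, and let $i_l$ minimize $\upsilon_i/\mathcal L_l(\zeta^{l,i})$. By the mapping theorem for Poisson processes, the selected vector has density $\mathcal L_l$, and the minimum is an independent exponential variable of mean one. Given both, the other points form a Poisson process of intensity at most the original one. Hence, given the selected vector, $i_l$ has mean at most $1+\mathcal L_l$.

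It follows that $i_l/\mathcal L_l$ has mean at most $2$ given the past. Since $\prod_l\mathcal L_l\le1/\Pr(\mathcal E)$,
\[
\E\prod_li_l\le2^\Lambda/\Pr(\mathcal E).
\]
Next put $r=(t_l-t_{l-1})/(1-t_{l-1})\le\Lambda^{-1}\ln N$. For the unconditioned motion, the Hermite expansion shows that $h_l^\mu$ has variance at most $r\,h_{l-1}^\mu$ given the past. For the conditioned motion, the coordinates are independent and $1/h_{l-1}^\mu$ has mean $1/h_0^\mu$. Therefore
\[
\E\,i_l\le1+(1+r/h_*)^p\le1+N^{1/\delta h_*}.
\]
Choose $A>\gamma+1/\delta h_*$. By Markov's inequality, the indices are admissible with probability tending to one. In that case, searching only $i\le N^A$ returns the same indices, so the table and the algorithm are polynomial.

\paragraph{The stabilities.}
For the selected tensor~\eqref{code}, $(P_J(\xv^\mu))_\mu=\Gamma^{1/2}T$, where $T$ is the conditioned motion at time $t_\Lambda=1-1/N$. Given the targets, $T$ is independent of the patterns. Continue it to time one. Then $\E T_\mu^2\le1/h_*$ and $\E|B_1-T|^2\le p/Nh_*$.

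The entries in a row of $\Gamma-1$ have zero mean and are uncorrelated. Their variance is $1/D$ off the diagonal and $O(1/N)$ on it. Using $(\sqrt t-1)^2\le(t-1)^2$ for $t\ge0$, we get
\[
\E|(\Gamma^{1/2}-1)T|^2\le\E|(\Gamma-1)T|^2=O\big(p^2/D+p/N\big)=O\big(pN^{\gamma-k}\big).
\]
So, with probability tending to one, all but $o(p/\ln N)$ patterns are typical and satisfy $\xi^\mu(P_J(\xv^\mu)-b)\ge z\tau+\delta$. On these patterns, comparing $O(J)$ with $b$ gives the wrong answer with probability at most $\epsilon_1$.

\paragraph{The remaining patterns.}
For each remaining pattern, write its target and its $N_0$ reserved components $x'_j$ into the weights. This takes $o(p)$ bits. The network homodynes the reserved modes and computes $N_0^{-1}\sum_j\chi(x'_j)\chi(q_j)$ for every entry of this list. If a value exceeds $1/2$, it answers with the target of that entry. Otherwise it uses $O(J)$.

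The mean value is $1$ for the entry of the pattern presented, and $0$ for any other. For large $A_0$, Hoeffding's inequality shows that the noiseless values are within $1/4$ of their means for all $p^2$ pairs of patterns, with probability tending to one. Gaussian tails then show that each pattern triggers its own entry, if it has one, and no other, except with probability $o(1)$. Every pattern is thus misclassified with probability at most $\epsilon_1+o(1)<\epsilon$.

The probability of success tends to one on average over the table, hence for some fixed sequence of tables. Letting $\delta\to0$ completes the proof of Theorem~\ref{main}.

\section{Large load and large width limits}\label{appB}

The bound $\Phi(-t)\le e^{-\max(t,0)^2/2}$ in Eq.~\eqref{cost} gives
\begin{equation}\label{quad}
\C(\kappa)\ln2\ge2f_+f_-\kappa^2 .
\end{equation}
The choice $b=-\Mout\kappa$ shows that this is asymptotically exact as $\kappa\to\infty$. By Theorem~\ref{main}, $\ac/\as\asymp\eta_k/s^{2k}$ whenever $\eta_k\to0$. The same estimate gives the factor in Remark~\ref{optical}.

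By Eq.~\eqref{etak}, $\eta_k=\bar\eta^{\,k}\,\E[1/\cosh(\beta S_k)]$, where $S_k$ is a random walk whose steps are $\pm1$ with probability $\nu/\bar\eta$ each, and $0$ otherwise. The local limit theorem gives $\eta_k\asymp\bar\eta^{\,k}/\sqrt k$.

As $\sigma\to\infty$ we have $s\sim1/\sigma$, $\nu\asymp s$, $\nu_0=O(s^2)$ and $1/\cosh(\beta n)\asymp s^{|n|}$. A term of Eq.~\eqref{etak} is therefore $O(s^{2n_0+2\max(n_+,n_-)})$. The smallest exponent is $2\lceil k/2\rceil$, and it is attained by a term with $n_0=0$. Hence $\eta_k/s^{2k}\asymp\sigma^{2\lfloor k/2\rfloor}$.

Finally, $\eta_1=s^2$, while $\eta_k\ge\eta_2\,s^{2k-4}>s^{2k}$ for $k\ge2$, by Eqs.~\eqref{eta12} and~\eqref{var}. This proves Corollary~\ref{adv}.

\section{Simultaneously large biases}\label{appC}

Let $f=(1-m)/2\to0$. For separable networks the threshold $\kappa$ does not depend on $m$. The choice $b=-\kappa-\sqrt{2\ln(1/f)}$ gives $\C(\kappa)\le(1+o(1))f\log_2(1/f)$. On the other hand, $\as\le\ac\le1/\C(0)$ and $\C(0)\sim f\log_2(1/f)$.

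For homodyne networks, dominated convergence in Eq.~\eqref{etahom} gives $\eh\sim f\,(e^{4/\sigma^2}-1)$. Thus $\kappa^2\sim z^2\eh^{-k}$ diverges, and $f\kappa^2$ stays bounded away from zero. The choice $b=-\kappa-\sqrt\kappa$ gives
\[
\C(\kappa)\ln2\le O(e^{-\kappa/2})+(2+o(1))f\kappa^2 ,
\]
which matches Eq.~\eqref{quad}. This proves Corollary~\ref{bias}.

\end{document}
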